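# Discrete Event Systems under Graded Observability: A Dichotomy for Memoryless Sensors and a Test-Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fuzzy discrete event systems (FDESs) of Qiu and Liu, every event is observable and controllable to a degree. We read these degrees as frequencies, and ask for which sensors the best performance of a supervisor can be computed. The plant is a finite deterministic automaton, such as the automaton of fuzzy states of a max-min FDES. The law of its next event is chosen adversarially from a rational polytope, and the event passes through a memoryless random sensor. The supervisor maximizes the expected membership grade of the state in which it stops. Call a sensor *certifying* if it is never silent and every event can produce a signal that no other event can produce. We prove a dichotomy for all rational memoryless sensors that are not always silent. For a certifying sensor, the optimal grade can be computed to any precision, and a nearly optimal supervisor can be constructed. Whether the optimal grade is 1 is then decidable in time exponential in the number of plant states. For every other fixed sensor, no algorithm distinguishes an optimal grade of at least 2/5 from one of at most 1/4. For certifying sensors and plants with known event probabilities, we also bound the depth of the computing tree and approximate the optimal long-run average grade.

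## I. Introduction

A discrete event system (DES) changes state when events occur, and a supervisor steers it on the basis of the events that it sees. The first question of supervisory control is whether a suitable supervisor exists. In the classical theory it is answered by testing controllability and observability conditions [1], [2].

Lin and Ying [3] introduced fuzzy DESs (FDESs) for applications, such as medical treatment, in which states and observations are matters of degree. Supervisory control of FDESs was developed by Qiu [4] and by Cao and Ying [5]. Qiu and Liu [6] argued that a real event is seldom wholly observable or wholly unobservable. They gave every event degrees of observability and unobservability that sum to one, did the same for controllability, and proposed a test for the existence of supervisors by computing trees.

The projection in [6], however, erases only the events of degree zero. A positive degree rescales membership grades, so an event of degree 0.1 is still seen every time. In this paper such an event is seen one time in ten. Lost observations have been treated in the worst case, where the loss rate plays no role [7], and random sensor errors have been studied in diagnosis [8]. Optimal control with a random sensor leads to partially observable Markov decision processes (POMDPs). In general their optimal probability of reaching a target cannot be approximated [9], [10], and it is undecidable whether it equals 1 [11]. Moreover, an FDES does not come with exact event probabilities. We must therefore let the plant choose them, which gives a robust POMDP, or a stochastic game with one informed player [12].

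Two recent classes of POMDPs escape these negative results, and they are the closest earlier work.

- In *revealing* POMDPs, the whole state is announced with positive probability at each step. Their reachability, parity and long-run average values can be approximated [13]–[15].
- In *posterior-deterministic* POMDPs, a state that is once known stays known. Their reachability values can be approximated [16]. This class contains the multiple-environment processes of [17], equipped with a prior.

Neither class has an adversary, and neither covers graded observability. One missed event can destroy all knowledge of the state, and no later signal need restore it.

We classify all memoryless sensors. The optimal grade can be approximated for all plants if and only if the sensor is never silent and every event has a signal of its own, however rarely it appears (Theorem 2). The sensor that never outputs anything is excluded throughout. For example, approximation is possible if each event is reported once in a thousand times and replaced by a blank otherwise. It is impossible if each event is dropped without notice once in a thousand times. The positive half holds against an adversarial plant, and it contains the approximability of reachability values for both classes above. It rests on a necessary and sufficient condition for the existence of nearly optimal supervisors (Theorem 1).

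Several ingredients have earlier sources. Bounding a value by the best exit from an end component is used for games of perfect information in [18]. Informative and uninformative end components are distinguished in [16], [17]. Nonrevealing responses, and comparison at an extremal belief, come from repeated games with incomplete information [19], [20]. The new step is a maximum principle (Lemma 3), by which rare unambiguous signals suffice to make these ideas work when information is also being lost.

Section II gives the model. Section III proves the existence theorem and states the dichotomy. Section IV presents the test-algorithm and sharper results for stochastic plants, and Section V concludes. Two longer proofs are in the Appendices.

## II. Preliminaries

Let $\Delta(X)$ be the set of probability vectors on a finite set $X$. For a nonnegative vector $b$ we write $|b|=\sum_q b(q)$ and $\|b\|^2=\sum_q b(q)^2$, and $\operatorname{supp}b$ is its support. The unit vector at $q$ is $1_q$, and $\epsilon$ is the empty string.

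In a max-min fuzzy automaton, states are vectors over $[0,1]$, and letters are matrices acting by the max-min product $\odot$. We split the letters into *commands*, issued by the supervisor, and *events*, generated by the plant. A command $a$ followed by an event $e$ leads from $q$ to $\delta(q,a,e)=q\odot a\odot e$. Only finitely many fuzzy states are reachable, and the computing tree of [4], [6] lists them. Conversely, every finite deterministic transition function arises from 0/1 matrices. We therefore work with $\delta$ directly. All complexity bounds refer to the explicit list of states.

*Definition 1:* A *plant* is a tuple $G=(Q,A,E,\delta,P,b_0,K)$, where

- $Q$, $A$ and $E$ are nonempty finite sets of states, commands and events, and $n=|Q|$;
- $\delta:Q\times A\times E\to Q$ is the transition function;
- each $P(q,a)\subseteq\Delta(E)$ is a nonempty polytope, given by rational vertices;
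- $b_0\in\Delta(Q)$ is a rational initial distribution;
- $K\subseteq[0,1]^Q$ is a nonempty finite set of rational fuzzy subsets of $Q$, called *goals*.

The plant is *stochastic* if every $P(q,a)$ is a single point.

*Remark 1:* For a nondeterministic DES, $P(q,a)$ consists of all laws on the enabled events. A normal possibility distribution $\pi$ on events gives the polytope of all $p$ with $p(F)\le\max_{e\in F}\pi(e)$ for nonempty $F\subseteq E$ [21]. Degrees of controllability also fit. Suppose that each attempt to disable an event succeeds with probability equal to its degree, and that an idle event is always available. Then $P(q,a)$ is the Minkowski sum $\sum_F\Pr(F\text{ is the set left enabled})\,\Delta(F)$. A specification given by a second max-min automaton is handled by taking the product with the plant and using its marking grade as a goal.

*Definition 2:* A *sensor* assigns to each event $e$ a rational distribution $c(\cdot|e)$ on $O\cup\{\epsilon\}$, where $O$ is a finite set of *signals*. The output $\epsilon$ is *silent*. We assume that $c(\epsilon|e)<1$ for some $e$. A signal $o\in O$ is *private* to $e$ if $c(o|e)>0$ and $c(o|e')=0$ for all $e'\ne e$. The sensor is *certifying* if it is never silent and every event has a private signal.

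*Example 1:* Let each event $e$ be reported correctly with probability $\widetilde\Sigma_o(e)$, its degree of observability.

1. If a missed event produces a blank signal, the sensor is certifying whenever all degrees are positive.
2. If a missed event is silent, the sensor is certifying only when all degrees are 1.
3. If a missed event is reported as a uniformly random event and $|E|\ge2$, the sensor is again certifying only when all degrees are 1.

*Definition 3:* A *supervisor* acts at the start and after each signal. It sees only its own commands and the signals, and it may randomize privately. It either issues a command, or stops and names a goal $\mu\in K$.

While command $a$ is in force in state $q$, the plant chooses $p\in P(q,a)$, knowing $a$ and all past states, commands, events and signals. An event $e$ is drawn from $p$, the state becomes $\delta(q,a,e)$, and an output is drawn from $c(\cdot|e)$. After a silent output, $a$ stays in force.

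The *grade* of a run is $\mu(q)$ if the supervisor stops in $q$ and names $\mu$. It is 0 if the supervisor never stops. A supervisor *guarantees* $\lambda$ if the expected grade is at least $\lambda$ for every policy of the plant. The *optimal grade* $\operatorname{val}(G,c)$ is the supremum of the numbers that can be guaranteed.

For the rest of this section the sensor is never silent. Elements of $\Delta(Q)$ are called *beliefs*. A *response* to command $a$ is a family $y=(y_q)_{q\in Q}$ with $y_q\in P(q,a)$. Given a nonnegative vector $b$, a command $a$ and a response $y$, put

$$M_e=\sum_q b(q)\,y_q(e)\,1_{\delta(q,a,e)},\qquad N_o=\sum_e c(o|e)\,M_e .$$

Then $\sum_o|N_o|=|b|$. For a belief $b$, event $e$ has probability $\bar p(e)=|M_e|$. If $\bar p(e)>0$, we call $b_e=M_e/\bar p(e)$ a *posterior*.

*Definition 4:* A *valuation* is a function $U_Z(b)=\sup_{z\in Z}b\cdot z$ on nonnegative vectors, where $\emptyset\ne Z\subseteq[0,1]^Q$. We write $g=U_K$. For a valuation $U$, define

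$$U^a(b)=\min_y\sum_oU(N_o),\qquad \Phi U=\max\{g,\ \max_aU^a\}.$$

Valuations are monotone, positively homogeneous, subadditive and 1-Lipschitz for the $\ell_1$ norm. We measure their distance by the maximum norm on beliefs. The maps $U\mapsto U^a$ and $\Phi$ are monotone and do not increase this distance. The set of valuations is compact, since the nonempty closed subsets of $[0,1]^Q$ form a compact space in the Hausdorff metric. By subadditivity, every response satisfies

$$U^a(b)\le\sum_oU(N_o)\le\sum_eU(M_e).\tag{1}$$

The next lemma is standard dynamic programming for games with one informed player; compare [22].

*Lemma 1:* Let $V_0=g$ and $V_{t+1}=\Phi V_t$. Then $V_t(b)$ is the best guarantee from the initial belief $b$ among supervisors that stop within $t$ steps. The $V_t$ are valuations that increase uniformly to a valuation $V$. Moreover, $V=\Phi V$ and $\operatorname{val}(G,c)=V(b_0)$.

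*Proof:* Let $Z_t$ be the set of $z\in[0,1]^Q$ such that one supervisor, stopping within $t$ steps, guarantees $z(q)$ from each state $q$. The set $Z_t$ is convex because supervisors can be mixed. Since the plant knows its state, the best guarantee from $b$ is $U_{Z_t}(b)$. Clearly $U_{Z_0}=g$.

After a first command $a$ and a signal $o$, the supervisor may continue with any $z_o\in Z_t$. The best guarantee with first command $a$ is therefore

$$\sup_{(z_o)}\min_y\sum_oN_o\cdot z_o=\min_y\sum_oU_{Z_t}(N_o),$$

by the minimax theorem. Randomizing the first decision only averages such guarantees, because the plant sees the command. Hence $V_t=U_{Z_t}$ by induction.

The sets $Z_t$ increase, and their union defines $V$. Convergence is uniform by Dini's theorem, so $V=\Phi V$.

Clearly $\operatorname{val}(G,c)\ge V(b_0)$. For the converse, fix a supervisor. Let $f_t(\nu)$ be the expected grade earned within $t$ steps against the plant policy $\nu$. The policies form a compact product of polytopes, and $f_t$ is continuous and nondecreasing in $t$. The closed sets $\{\nu:f_t(\nu)\le V(b_0)\}$ are nonempty and nested. A policy in their intersection holds the supervisor to $V(b_0)$. ∎

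*Remark 2:* If the only goal is the indicator of an absorbing set, the same compactness argument shows that $V$ is the optimal worst-case probability of reaching that set. Posterior-deterministic POMDPs are the stochastic plants with the identity sensor.

Revealing POMDPs can also be represented with a certifying sensor. Take as events the pairs $(o,q')$ of a signal and a next state. Multiply the probability of each nonrevealing pair by $1+\kappa$, for a small $\kappa>0$, at the expense of the pair that announces $q'$. Let the sensor show a nonrevealing pair in full with probability $\kappa/(1+\kappa)$, and as $o$ otherwise. Announcing pairs are always shown in full. Every full display discloses $q'$, so the operator $\Phi$ is that of the original POMDP.

## III. Controllability and Observability Theorem

The iterates $V_t$ bound the optimal grade from below. The difficulty is to know when they are close to it, since the equation $U=\Phi U$ may have many solutions. We single out $V$ by considering the responses that keep the supervisor's uncertainty intact.

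*Definition 5:* A response $y$ to $a$ is *rigid* on a nonempty set $S\subseteq Q$ if all $y_q$ with $q\in S$ equal one law $p$, and $\delta(\cdot,a,e)$ is injective on $S$ for every $e\in\operatorname{supp}p$.

Intuitively, a rigid response neither distinguishes nor merges the states of $S$. If it is rigid on $\operatorname{supp}b$, every posterior is a rearrangement of $b$.

*Lemma 2:* For every belief $b$, command and response,

$$\sum_e\bar p(e)\|b_e\|^2\ge\|b\|^2,$$

with equality only if the response is rigid on $\operatorname{supp}b$.

*Proof:* Let $e$ range over $\operatorname{supp}\bar p$ and $q$ over $\operatorname{supp}b$. Dropping the cross terms of $\|M_e\|^2$ gives

$$\sum_e\frac{\|M_e\|^2}{\bar p(e)}\ge\sum_qb(q)^2\sum_e\frac{y_q(e)^2}{\bar p(e)}=\sum_qb(q)^2\Big(1+\sum_e\frac{(y_q(e)-\bar p(e))^2}{\bar p(e)}\Big).$$

The right side is at least $\|b\|^2$, with equality only if every $y_q$ equals $\bar p$. In that case the cross terms vanish only if no event merges two states of $\operatorname{supp}b$. ∎

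*Definition 6:* For $S\subseteq Q$, let $S^{a,o}$ be the set of states $\delta(q,a,e)$ such that $q\in S$, $c(o|e)>0$, and $p(e)>0$ for some $p\in P(q,a)$. A family $\mathcal X$ of subsets of $Q$ is *hereditary* if it is closed under taking subsets. Command $a$ is *$\mathcal X$-safe* at $S$ if $S^{a,o}\in\mathcal X$ for all $o$.

If $\operatorname{supp}b=S$, then $\operatorname{supp}N_o\subseteq S^{a,o}$ for every response. Equality holds for the *central* response, in which $y_q$ is the average of the vertices of $P(q,a)$.

*Lemma 3 (Maximum principle):* Let $c$ be certifying, let $U$ be a valuation, and let $\mathcal X$ be a hereditary family with a nonempty member. Among the beliefs with support in $\mathcal X$, let $F$ be the set of maximizers of $U-V$. Let $F_1$ be the set of maximizers of $\|\cdot\|$ on $F$.

Suppose that $b\in F_1$, that $a$ is $\mathcal X$-safe at $\operatorname{supp}b$, and that $U^a(b)\ge U(b)$. Then some response to $a$ is rigid on $\operatorname{supp}b$ and has all its posteriors in $F_1$.

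*Proof:* The beliefs with support in $\mathcal X$ form a compact set, so $F$ and $F_1$ are nonempty and compact. Let $d$ be the value of $U-V$ on $F$. Choose a response that attains $V^a(b)$. Since $V^a(b)\le V(b)$,

$$\sum_o(U-V)(N_o)\ge U^a(b)-V^a(b)\ge d.$$

Each $N_o$ has its support in $\mathcal X$, so $(U-V)(N_o)\le d\,|N_o|$. As $\sum_o|N_o|=1$, equality holds for every $o$.

If $o$ is private to $e$, then $N_o$ is a positive multiple of $M_e$. Hence every posterior $b_e$ lies in $F$, and so $\|b_e\|\le\|b\|$. By Lemma 2 the response is rigid. Its posteriors then have the same norm as $b$, so they lie in $F_1$. ∎

*Definition 7:* A *region* is a nonempty set $J$ of tuples $u=(u_1,\dots,u_k)$ of distinct states, all of the same length $k\ge1$. We apply $\delta$ to tuples componentwise. Command $a$ is *held* at $u\in J$ if there is a law $p\in\bigcap_iP(u_i,a)$ such that $\delta(u,a,e)\in J$ for all $e\in\operatorname{supp}p$. Otherwise $(u,a)$ is an *exit* of $J$.

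For $x\in\Delta(\{1,\dots,k\})$, put $x_u=\sum_ix_i1_{u_i}$. A valuation $U$ satisfies the *escape condition* if, for every region $J$ and every such $x$,

$$\max_{u\in J}U(x_u)\le\max\Big\{\max_{u\in J}g(x_u),\ \max_{(u,a)\text{ an exit of }J}U^a(x_u)\Big\}.\tag{2}$$

The last maximum is omitted when $J$ has no exit.

Intuitively, a tuple lists competing hypotheses about the state. Under a held command, the plant can keep the hypotheses inside $J$, which is a failure of control. At the same time it can make them look alike, which is a failure of observation. Inequality (2) says that a grade claimed in $J$ must be justified by stopping or by an exit. There are only finitely many regions, and their exits can be found by linear programming.

*Theorem 1 (Controllability and Observability Theorem):* Let $c$ be certifying. Then $V$ is the greatest valuation that satisfies the escape condition. Consequently, the following are equivalent for every $\lambda$.

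1. For each $\eta>0$, some supervisor guarantees $\lambda-\eta$.
2. Some valuation $U$ with $U(b_0)\ge\lambda$ satisfies the escape condition.

*Proof:* We first show that $V$ satisfies (2). Fix $J$ and $x$, and let $w$ be the right side of (2) for $V$. We prove by induction that $V_t(x_u)\le w$ for all $u\in J$. This holds for $V_0=g$. Assume it for $t$. If $(u,a)$ is an exit, then $V_t^a(x_u)\le V^a(x_u)\le w$. If $a$ is held at $u$ by the law $p$, then (1) gives

$$V_t^a(x_u)\le\sum_{e\in\operatorname{supp}p}p(e)\,V_t(x_{\delta(u,a,e)})\le w.$$

Hence $V_{t+1}(x_u)\le w$. Letting $t\to\infty$ proves (2).

Now let $U$ satisfy the escape condition, and suppose that the maximum $d$ of $U-V$ over beliefs is positive. Take $F_1$ as in Lemma 3, with $\mathcal X$ the family of all subsets of $Q$. Let $v$ be the maximum of $U$ on $F_1$, and let $x$ list the positive entries of a belief that attains it. Then

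$$J=\{u:\ x_u\in F_1,\ U(x_u)=v\}$$

is a region. For $u\in J$ we have $g(x_u)\le V(x_u)=v-d<v$. So (2) provides an exit $(u,a)$ with $U^a(x_u)\ge v$.

By Lemma 3 there is a rigid response, with common law $p$, whose posteriors $x_{\delta(u,a,e)}$ all lie in $F_1$. By (1),

$$v\le U^a(x_u)\le\sum_{e\in\operatorname{supp}p}p(e)\,U(x_{\delta(u,a,e)})\le v.$$

Thus $U$ equals $v$ at every posterior, and $\delta(u,a,e)\in J$ for all $e\in\operatorname{supp}p$. So $a$ is held at $u$, a contradiction. Hence $U\le V$. The equivalence now follows from Lemma 1. ∎

*Example 2:* A patient has a hidden condition $q\in\{0,1\}$, and the physician must eventually name the current condition. Thus $K=\{1_0,1_1\}$. The only command is a test, which produces an event $(r,f)\in\{0,1\}^2$. The reading $r$ equals $q$ with some probability in $[\alpha,\beta]$. The side effect $f$ is an independent fair bit, and the condition becomes $q\oplus f$. Each event is reported with probability 1/2 and replaced by a blank otherwise. One blank destroys everything learned so far.

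The valuation $U(b)=|b|$ always solves $U=\Phi U$. If $\alpha\le1/2\le\beta$, the region $\{(0,1),(1,0)\}$ has no exit, and Theorem 1 gives $V=g$. Testing is then useless. If $\alpha>1/2$, the two polytopes are disjoint, so the test is an exit at every pair. Then $U$ satisfies the escape condition, and the optimal grade is 1.

We can now state the main result.

*Theorem 2 (Sensor Dichotomy):*

1. There is an algorithm that takes a plant $G$, a certifying sensor $c$ and a rational $\eta>0$. It returns a rational $\lambda$ with $\lambda\le\operatorname{val}(G,c)\le\lambda+\eta$, and a supervisor that guarantees $\lambda$ and stops within a bounded number of steps. Given $G$ and a certifying $c$, deciding whether $\operatorname{val}(G,c)=1$ is EXPTIME-complete.
2. Fix any sensor $c$, as in Definition 2, that is not certifying. No algorithm distinguishes the plants with $\operatorname{val}(G,c)\ge2/5$ from those with $\operatorname{val}(G,c)\le1/4$. This holds even for stochastic plants with uniformly distributed events and a single crisp goal.

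*Proof:* Part 1 consists of Propositions 1 and 2 below. For part 2, see Appendix A. ∎

## IV. Realization of Supervisors

Throughout this section the sensor is certifying.

### A. Method of Checking the Existence of Supervisors

The *defect* of a valuation $U$ is the maximum, over all $J$ and $x$, of the left side of (2) minus the right side. It is a 2-Lipschitz function of $U$. The escape condition says that the defect is at most 0. For $m=1,2,\dots$ we perform three steps.

*Step 1:* Unfold the closed loop into a computing tree of depth $m$. The deterministic supervisors on this tree, played against the plant policies that always choose vertices, form a finite matrix game with rational entries. Solve it by linear programming. This gives $\underline v_m=V_m(b_0)$ and a supervisor that guarantees it.

*Step 2:* List the nonempty sets $Z\subseteq\{0,1/m,\dots,1\}^Q$, and keep those for which $U_Z$ has defect at most $1/m$. This test is a first-order sentence about real numbers with rational coefficients, so it is decidable [23]. Let $\overline v_m$ be the largest $U_Z(b_0)$ among the sets kept.

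*Step 3:* If $\overline v_m-\underline v_m\le\eta$, return $\underline v_m$ and the supervisor of Step 1.

*Proposition 1:* For every $m$ we have $\underline v_m\le\operatorname{val}(G,c)\le\overline v_m$, and both bounds converge to $\operatorname{val}(G,c)$. Hence the procedure terminates and is correct.

*Proof:* The assertions about $\underline v_m$ follow from Lemma 1.

Take a set of vectors that defines $V$, and round all their entries up to multiples of $1/m$. The resulting set $Z$ satisfies $V\le U_Z\le V+1/m$ on beliefs. Passing from $V$ to $U_Z$ raises the left side of (2) by at most $1/m$ and does not lower the right side. So $Z$ is kept, and $\overline v_m\ge V(b_0)$.

Let $U_m$ be a valuation that attains $\overline v_m$. By compactness, there is a subsequence along which $\overline v_m$ tends to its upper limit and $U_m$ tends to a valuation $U$. The defect of $U$ is at most 0. By Theorem 1, $\limsup_m\overline v_m=U(b_0)\le V(b_0)$. ∎

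Whether the optimal grade is 1 can be tested exactly, using only sets of states. Call $S\subseteq Q$ *winning* if $V(b)=|b|$ for a vector $b$ with support $S$. This means that a set of vectors defining $V$ has members arbitrarily close to 1 on $S$. So the property does not depend on the choice of $b$, and the winning sets form a hereditary family. Call $S$ *final* if some goal equals 1 on $S$.

A *trap* of a hereditary family $\mathcal X$ is a nonempty family $\mathcal R\subseteq\mathcal X$ of nonfinal sets with the following property. Whenever $a$ is $\mathcal X$-safe at $S\in\mathcal R$, there is a response rigid on $S$, with common law $p$, such that $\delta(S,a,e)\in\mathcal R$ for all $e\in\operatorname{supp}p$. A union of traps is a trap.

*Proposition 2:* Start with the family $\mathcal X$ of all subsets of $Q$. While $\mathcal X$ has a trap, delete the members of its largest trap and all their supersets. This procedure ends with the family of winning sets, in time $2^{O(n)}$ times a polynomial in the input size. With the sensor as part of the input, deciding whether $\operatorname{val}(G,c)=1$ is EXPTIME-complete.

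*Proof:* We first show that no winning set is deleted. Suppose that $\mathcal X$ contains all winning sets, and that a trap $\mathcal R$ contains a winning set of size $k$. Let $J$ consist of all orderings of the winning $k$-element members of $\mathcal R$, and let $x$ be uniform. For $u\in J$ we have $V(x_u)=1>g(x_u)$. So (2) gives an exit $(u,a)$ with $V^a(x_u)=1$.

Let $S=\operatorname{supp}x_u$. The central response shows that every $S^{a,o}$ is winning, so $a$ is $\mathcal X$-safe at $S$. The trap then provides a rigid response whose images $\delta(S,a,e)$ lie in $\mathcal R$. These images have size $k$. Each is contained in some $S^{a,o}$ and is therefore winning. Thus $a$ is held at $u$, a contradiction. Hence no member of a trap is winning, and neither is any superset of a member.

Conversely, suppose that $\mathcal X$ contains a set that is not winning. Apply Lemma 3 to $U(b)=|b|$, for which $U^a=U$. On $F_1$ we have $g\le V<1$, so the supports of the beliefs in $F_1$ are nonfinal. By the lemma they form a trap, and the procedure has not ended.

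To find the largest trap, start from the nonfinal members of $\mathcal X$ and repeatedly remove sets that violate the trap property. Each test is a linear program. It asks for a law in $\bigcap_{q\in S}P(q,a)$ that vanishes on every event that merges two states of $S$ or maps $S$ outside the current family. This gives the time bound. Finally, $\operatorname{val}(G,c)=1$ exactly when $\operatorname{supp}b_0$ is winning.

For hardness, recall that it is EXPTIME-hard to decide whether a POMDP has a strategy that avoids a set of bad states with probability 1 [24]. Make the bad states absorbing. In any other state, let the plant emit a special event with probability 1/2 and enter an absorbing goal state. Otherwise it performs a transition of the POMDP and emits the pair $(o,q')$ of signal and next state. The sensor always shows the special event. It shows $(o,q')$ in full or as $o$, with equal probabilities, so it is certifying.

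A safe strategy, followed until the special event, gives grade 1. If there is no safe strategy, König's lemma gives a $t$ such that every deterministic strategy can reach a bad state within $t$ steps. Then, with probability bounded away from zero, a supervisor sees only plain signals $o$ until it stops outside the goal or the plant reaches a bad state. So the optimal grade is below 1. ∎

### B. Applications to Stochastic Plants

Proposition 1 uses compactness and gives no bound on the running time. For stochastic plants the depth of the computing tree can be fixed in advance, and Step 2 is not needed.

*Theorem 3:* Let $G$ be stochastic and $c$ certifying. Let $D\ge2$ be a common denominator of the probabilities in $P$ and $c$, and put $C=8n\cdot n!\cdot D^3$. If $0<\eta\le1/4$ and $t\ge\eta^{-2C^n}$, then $V(b)-V_t(b)\le\eta$ for every belief $b$.

*Proof:* See Appendix B. ∎

*Remark 3:* Since valuations are 1-Lipschitz and $\Phi$ does not increase distances, $V_t$ can be computed within $\eta$ on a grid of mesh proportional to $\eta/(nt)$. For an input of size $L$, the total time is $(1/\eta)^{2^{\mathrm{poly}(L)}}$. This is doubly exponential in $L$, and polynomial in $1/\eta$ for a fixed plant and sensor.

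The next example shows that a depth of this form is necessary.

*Example 3:* In Example 2, let $\alpha=\beta\in(1/2,1)$, let $b_0$ be uniform, and put $\Lambda=\alpha/(1-\alpha)$. The optimal grade is 1. If $i$ events have been reported since the last blank, or since the start, the odds on either condition are at most $\Lambda^i$. In particular, no supervisor attains grade 1.

Let $t\ge1$ and $j=\lceil\log_2(2t)\rceil$. The probability of $j$ consecutive reports within $t$ steps is at most $t2^{-j}\le1/2$. Without such a run, the conditional probability of naming the wrong condition is at least $\Lambda^{-(j-1)}/2$. Hence

$$1-V_t(b_0)\ge\tfrac14(2t)^{-\log_2\Lambda}.$$

For $\alpha=1/2+2^{-L}$ and $\eta\le1/16$, accuracy $\eta$ therefore requires depth $(1/\eta)^{2^{\Omega(L)}}$.

The method also applies to supervisors that never stop. For a stochastic plant and a rational fuzzy subset $\mu$ of $Q$, let $v_N(b)$ be the greatest expected average of $\mu$ over the first $N$ states, starting from $b$. We use two facts that hold for all finite POMDPs. First, $v_N$ converges pointwise to a limit $v$ [25]. Second, $v(b_0)$ is the supremum of the expected long-run averages of deterministic finite-memory supervisors [26].

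*Corollary 1:* For stochastic plants with certifying sensors, the optimal long-run average grade $v(b_0)$ can be computed to any precision.

*Proof:* A finite-memory supervisor induces a finite Markov chain, whose long-run average is computable. Enumerating these supervisors gives lower bounds with supremum $v(b_0)$.

For upper bounds we adapt an inf-sup formula of Renault [27]. The deterministic supervisors of depth $N$ give a computable finite set $K_N\subseteq[0,1]^Q$ with $v_N=U_{K_N}$. Since the $v_N$ are 1-Lipschitz, their distance $d_N$ from $v$ tends to 0. Let $W_N$ be the optimal grade for the goal set $K_N$. We claim that, on beliefs,

$$v\le W_N\le v+d_N.$$

The expected average of a supervisor over any block of $N$ consecutive states can be earned by stopping at the start of the block and naming a suitable goal. Thus $v_{jN}\le W_N$ for all $j$, which gives the first inequality.

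For every command, $(j+1)v_{j+1}\ge j\,v_j^a$, and so $v\ge v^a$. By induction on the depth, $v+d_N$ bounds all the iterates that converge to $W_N$. This gives the second inequality.

By Theorem 2 we can approximate $W_N(b_0)$ from above within $1/N$. These upper bounds converge to $v(b_0)$. We stop when an upper and a lower bound are close enough. ∎

## V. Concluding Remarks

When degrees of observability are read as frequencies, their size does not determine whether the optimal grade can be approximated. That depends only on which entries of the sensor are zero. Events may be missed at any rate below one, provided that every miss is noticed and each event is sometimes identified beyond doubt. Under this condition the plant may even choose its event probabilities adversarially. Without it, uniformly random events already make approximation impossible.

Three questions are left open. We have no complexity bound for approximation when the plant is not stochastic. We do not decide exact comparison of the optimal grade with a threshold strictly between 0 and 1. Finally, we do not know whether Corollary 1 extends to adversarial plants.

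## Appendix A: Proof of Theorem 2, Part 2

We use the following result [9], [10]. For a probabilistic automaton $B$ with rational transition probabilities, let $B(w)$ be the probability of accepting the word $w$, and let $r=\sup_wB(w)$. No algorithm distinguishes $r\ge2/3$ from $r\le1/3$.

Let $B$ have state set $Y$, initial state $x_0$ and alphabet $\Gamma$. We construct a plant with optimal grade $r/(1+r)$, which proves the assertion. As in [9], a rare decisive outcome is amplified by repetition. The additional task is to ensure that whatever the sensor discloses cannot improve the odds.

The plant always draws its event uniformly from $E$. Since it is stochastic, it suffices to consider deterministic supervisors.

**1. Tosses.** We divide a run into *tosses*. Each toss has a result, H or T, which the plant can compute. It also has a *record* $\rho$, consisting of the commands and signals that the supervisor sees during the toss. Let $\pi(\mathrm H,\rho)$ and $\pi(\mathrm T,\rho)$ be the joint probabilities of the result and the signals of $\rho$. We arrange that, for some rational $\lambda>0$,

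$$\pi(\mathrm H,\rho)\le\lambda\,\pi(\mathrm T,\rho)\quad\text{for all }\rho.\tag{3}$$

Moreover, there will be a signal $o^*$ such that both sides of (3) are equal and positive when the signal string of $\rho$ is just $o^*$.

*Case 1: The sensor is never silent.* Then some event $e_0$ has no private signal. A toss is one event, and its result is H exactly when that event is $e_0$. Every signal of $e_0$ can also be produced by another event. We may therefore take

$$\lambda=\max_{o:\,c(o|e_0)>0}\ \frac{c(o|e_0)}{\sum_{e\ne e_0}c(o|e)},$$

and let $o^*$ attain the maximum.

*Case 2: The sensor is sometimes silent.* A uniformly drawn event is then silent with some probability $s\in(0,1)$. Give each command an extra bit, its *phase*. A toss is a maximal run of events under commands of one phase. Its result is H exactly when it contains a single event. The plant counts events up to two, and closes the toss when it sees the phase change.

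If a record contains one signal, the toss consisted of some silent events followed by one audible event. Hence

$$\pi(\mathrm T,\rho)=(s+s^2+\cdots)\,\pi(\mathrm H,\rho).$$

If a record contains several signals, then $\pi(\mathrm H,\rho)=0$. So (3) holds with $\lambda=(1-s)/s$, and $o^*$ may be any signal of positive probability.

In both cases the supervisor knows where each toss ends. The probability of a sequence of results, together with records consistent with the supervisor, is the product of the corresponding factors $\pi$.

**2. Draws.** Choose a positive integer $m$ such that $h=m\lambda^2$ is an integer and all transition probabilities of $B$ are multiples of $1/m$. Reading a letter $\gamma$ in $B$ then amounts to applying one of $m$ maps $f_{\gamma,1},\dots,f_{\gamma,m}:Y\to Y$, chosen uniformly.

Group the tosses into *draws* of $h+m$ tosses each. The *outcome* of a draw is

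- $j\in\{1,\dots,m\}$, if the first $h$ results are H and, among the last $m$, only the $j$th is H;
- $0$, if exactly one of the first $h$ results is T and the last $m$ are all T;
- void otherwise.

Write $\pi(j,\rho)$ for the joint probability of outcome $j$ and the signals of the record $\rho$ of the whole draw. Each of the $h$ patterns of outcome 0 is obtained from the pattern of outcome $j\ge1$ by changing two results from H to T. Applying (3) twice and summing over these patterns gives $h\,\pi(j,\rho)\le\lambda^2\pi(0,\rho)$. That is,

$$\pi(j,\rho)\le\frac1m\,\pi(0,\rho)\qquad(1\le j\le m).\tag{4}$$

Both sides are equal and positive when every toss shows just $o^*$.

**3. The plant.** Apart from the phase, the commands are *begin*, *end* and the letters of $\Gamma$. The first command of a draw is its *instruction*. The state of the plant consists of finite bookkeeping for the current draw and a *mode* in

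$$Y\cup\{\mathrm{ref},\mathrm{idle},\mathrm{win},\mathrm{lose}\}.$$

The initial mode is idle. The modes win and lose are absorbing, and the only goal is the indicator of win. The other modes are updated when a draw is completed, according to its instruction.

- Under *begin*, outcome 0 leads to ref, and any outcome $j\ge1$ leads to $x_0$.
- Under a letter $\gamma$, outcome 0 keeps the mode ref, and outcome $j\ge1$ takes a mode $x\in Y$ to $f_{\gamma,j}(x)$.
- Under *end*, whatever the outcome, ref leads to lose, and every accepting state of $B$ leads to win.

In all remaining cases the mode becomes idle.

**4. Upper bound.** Fix a supervisor. Let $\omega$ be a visible history made of completed draws. Write $\Pr(\omega,z)$ for the probability of $\omega$ together with the resulting mode $z$. Suppose that the instructions of $\omega$ end with *begin* followed by a word $w\in\Gamma^*$. Let $B_w(x)$ be the probability that $B$ is in state $x$ after reading $w$. We claim that

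$$\Pr(\omega,x)\le B_w(x)\Pr(\omega,\mathrm{ref})\qquad(x\in Y).\tag{5}$$

For $w=\epsilon$, this follows by summing (4) over $j$. For a further draw with instruction $\gamma$ and record $\rho$, we have

$$\Pr(\omega\rho,x')=\sum_{x,j:\,f_{\gamma,j}(x)=x'}\Pr(\omega,x)\,\pi(j,\rho)\le B_{w\gamma}(x')\Pr(\omega,\mathrm{ref})\,\pi(0,\rho).$$

The last two factors multiply to $\Pr(\omega\rho,\mathrm{ref})$, which proves (5). If the instructions of $\omega$ do not have the stated form, then ref and all modes in $Y$ have probability zero.

By (5), each completed draw with instruction *end* adds to the probability of win at most $r$ times what it adds to the probability of lose. Hence $\Pr(\mathrm{win})\le r\,(1-\Pr(\mathrm{win}))$, and the expected grade is at most $r/(1+r)$.

**5. Lower bound.** Fix a word $w$. The supervisor works in rounds, and in Case 2 it changes the phase after every signal. In each round it gives the instruction *begin* and then the letters of $w$. If every toss in these draws showed $o^*$, it gives the instruction *end*. Then it starts the next round.

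Equality holds in (5) whenever *end* is given. So each round that starts outside win and lose enters lose with a fixed probability $\kappa>0$, and enters win with probability $\kappa B(w)$. Stopping after sufficiently many rounds gives a grade arbitrarily close to $B(w)/(1+B(w))$. Taking the supremum over $w$ yields $\operatorname{val}(G,c)=r/(1+r)$. ∎

## Appendix B: Proof of Theorem 3

The proof follows value-preserving commands, as in [14], and discards small probabilities, as in [16].

Each command has only one response, and we call the command rigid at $b$ if that response is rigid on $\operatorname{supp}b$. Command $a$ is *optimal* at $b$ if $V^a(b)=V(b)$. A *move* passes from $b$ to a posterior $b_e$ under an optimal command. Put

$$\Psi(b)=-\sum_{q\in\operatorname{supp}b}\ln b(q)\ge0.$$

**1. Progress.** We claim that from any belief, fewer than $n!$ rigid moves lead to a belief at which either $g=V$ or some optimal command is not rigid.

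Write the belief as $x_u$ with $x$ positive. Let $J_0$ be the set of tuples reachable from $u$ by rigid moves, so that $|J_0|\le n!$. Suppose that the claim fails at all of them. Let $J$ consist of the tuples $u'\in J_0$ that maximize $V(x_{u'})$. By (1), every optimal command at a tuple of $J$ is held in $J$. So stopping and all exits give strictly less than this maximum, contrary to the escape condition for $V$. This proves the claim.

Rigid moves preserve $\Psi$ and have $\bar p(e)\ge1/D$. Now consider an optimal command that is not rigid at $b$, and suppose that none of its moves reduces the size of the support. Then each $e\in\operatorname{supp}\bar p$ has positive probability in every state of $\operatorname{supp}b$ and merges no two of them. In particular, $\bar p(e)\ge1/D$. Since the command is not rigid, two of the laws $y_q$ with $q\in\operatorname{supp}b$ differ by at least $1/D$ on some event $e_1$. By Pinsker's inequality,

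$$\sum_e\bar p(e)\big(\Psi(b_e)-\Psi(b)\big)=\sum_q\sum_e\bar p(e)\ln\frac{\bar p(e)}{y_q(e)}\ge2\sum_q\big(\bar p(e_1)-y_q(e_1)\big)^2\ge D^{-2},$$

where $q$ ranges over $\operatorname{supp}b$. So some move raises $\Psi$ by at least $D^{-2}$.

In summary, within $n!$ moves we can reach a belief with $g=V$, reduce the size of the support, or raise $\Psi$ by $D^{-2}$.

**2. Margins.** Let $d_t$ be the maximum of $V-V_t$ over beliefs. Fix $t_0$ with $d=d_{t_0}\ge\eta$. For $t\ge t_0$, define

$$m_t(b)=d-V(b)+V_t(b).$$

This is nonnegative and nondecreasing in $t$. For an optimal command, $V(b)-V_{t+1}(b)\le\sum_o(V-V_t)(N_o)$. We keep the term of a signal private to $e$, and bound each other term by $d|N_o|$. It follows that every move satisfies

$$m_{t+1}(b)\ge\frac{\bar p(e)}D\,m_t(b_e).\tag{6}$$

If $b=(1-\beta)b'+\beta1_q$ for a belief $b'$ and $0\le\beta\le1$, then $V(b)\le(1-\beta)V(b')+\beta$ and $V_t(b)\ge(1-\beta)V_t(b')$. Hence

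$$m_t(b)\ge(1-\beta)\,m_t(b')-\beta.\tag{7}$$

**3. Induction on the support.** Put $s_k=\eta^{C^k}$ for $k\ge0$. We prove, for $k=1,\dots,n$, that

$$m_t(b)\ge s_k\quad\text{whenever }|\operatorname{supp}b|\le k\text{ and }t\ge t_0+\ln(1/s_k).\tag{8}$$

By induction we may assume that $|\operatorname{supp}b|=k$. Let $\theta=s_{k-1}^2$, so that $\theta\le s_{k-1}/4$. Starting from $b$, make the moves of part 1 until the first belief $b'$ at which one of the following holds:

(i) $g(b')=V(b')$;

(ii) $|\operatorname{supp}b'|<k$;

(iii) some positive entry of $b'$ is less than $\theta$.

For $k=1$, only (i) can occur. Before $b'$ is reached, $\Psi\le n\ln(1/\theta)$. So the number $l$ of moves satisfies

$$l\le n!\big(nD^2\ln(1/\theta)+1\big)\le2n\cdot n!\,D^2\ln(1/\theta)\le(C-1)\ln(1/s_{k-1}).$$

In particular, $t-l\ge t_0+\ln(1/s_{k-1})$.

In each case $m_{t-l}(b')\ge\theta$. In case (i), the margin is $d\ge\eta$. In case (ii), it is at least $s_{k-1}$ by induction. In case (iii), remove the small entry. Then (7) and the induction hypothesis give a margin of at least $s_{k-1}-2\theta$.

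Every move except possibly the last has $\bar p(e)\ge1/D$. The last has $\bar p(e)\ge\theta/D$, since it starts from a belief whose positive entries are at least $\theta$. By (6),

$$m_t(b)\ge\theta^2D^{-2l}\ge\theta^{\,2+4n\cdot n!\,D^2\ln D}\ge\theta^{\,4n\cdot n!\,D^3}=s_k.$$

This proves (8).

**4. Conclusion.** By (8) with $k=n$, as long as $d_t\ge\eta$, it falls by at least $s_n$ every $\lceil\ln(1/s_n)\rceil$ steps. Since $d_0\le1$ and $s_n\le\eta$, it is below $\eta$ after at most

$$\lfloor1/s_n\rfloor\,\lceil\ln(1/s_n)\rceil\le s_n^{-2}=\eta^{-2C^n}$$

steps. ∎

## References

[1] P. J. Ramadge and W. M. Wonham, "Supervisory control of a class of discrete event processes," *SIAM J. Control Optim.*, vol. 25, 1987.

[2] F. Lin and W. M. Wonham, "On observability of discrete-event systems," *Inform. Sci.*, vol. 44, 1988.

[3] F. Lin and H. Ying, "Modeling and control of fuzzy discrete event systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 32, 2002.

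[4] D. Qiu, "Supervisory control of fuzzy discrete event systems: A formal approach," *IEEE Trans. Syst., Man, Cybern. B*, vol. 35, 2005.

[5] Y. Cao and M. Ying, "Observability and decentralized control of fuzzy discrete-event systems," *IEEE Trans. Fuzzy Syst.*, vol. 14, 2006.

[6] D. Qiu and F. Liu, "Fuzzy discrete event systems under fuzzy observability and a test-algorithm," arXiv:cs/0605107, 2006.

[7] F. Lin, "Control of networked discrete event systems: Dealing with communication delays and losses," *SIAM J. Control Optim.*, vol. 52, 2014.

[8] D. Thorsley, T.-S. Yoo, and H. E. Garcia, "Diagnosability of stochastic discrete-event systems under unreliable observations," in *Proc. American Control Conf.*, 2008.

[9] A. Condon and R. J. Lipton, "On the complexity of space bounded interactive proofs," in *Proc. FOCS*, 1989.

[10] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artif. Intell.*, vol. 147, 2003.

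[11] H. Gimbert and Y. Oualhadj, "Probabilistic automata on finite words: Decidable and undecidable problems," in *Proc. ICALP*, 2010.

[12] D. Latha, D. Reji, S. Akshay, Đ. Žikelić, and S. Krishna, "Solving robust POMDPs with ω-regular objectives via partially observable stochastic games," arXiv:2608.24986, 2026.

[13] M. Belly *et al.*, "Revelations: A decidable class of POMDPs with omega-regular objectives," in *Proc. AAAI*, 2025; extended version arXiv:2412.12063.

[14] A. Asadi, K. Chatterjee, D. Lurie, and R. Saona, "Revealing POMDPs: Qualitative and quantitative analysis for parity objectives," arXiv:2511.13134, 2025.

[15] A. Asadi, K. Chatterjee, and D. Lurie, "The complexity of approximating the value in revealing POMDPs with long-run average objectives," arXiv:2609.01099, 2026.

[16] N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez, and P. Vandenhove, "Approximating the reachability value of posterior-deterministic POMDPs," arXiv:2602.07473, 2026.

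[17] J.-F. Raskin and O. Sankur, "Multiple-environment Markov decision processes," in *Proc. FSTTCS*, 2014.

[18] E. Kelmendi, J. Krämer, J. Křetínský, and M. Weininger, "Value iteration for simple stochastic games: Stopping criterion and learning algorithm," in *Proc. CAV*, 2018.

[19] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[20] D. Rosenberg and S. Sorin, "An operator approach to zero-sum repeated games," *Israel J. Math.*, vol. 121, 2001.

[21] D. Dubois and H. Prade, "When upper probabilities are possibility measures," *Fuzzy Sets Syst.*, vol. 49, 1992.

[22] K. Horák, B. Bošanský, V. Kovařík, and C. Kiekintveld, "Solving zero-sum one-sided partially observable stochastic games," *Artif. Intell.*, vol. 316, 2023.

[23] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. Univ. of California Press, 1951.

[24] K. Chatterjee, L. Doyen, and T. A. Henzinger, "Qualitative analysis of partially-observable Markov decision processes," in *Proc. MFCS*, 2010.

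[25] D. Rosenberg, E. Solan, and N. Vieille, "Blackwell optimality in Markov decision processes with partial observation," *Ann. Statist.*, vol. 30, 2002.

[26] K. Chatterjee, R. Saona, and B. Ziliotto, "Finite-memory strategies in POMDPs with long-run average objectives," *Math. Oper. Res.*, vol. 47, 2022.

[27] J. Renault, "Uniform value in dynamic programming," *J. Eur. Math. Soc.*, vol. 13, 2011.
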